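# Exact-Solution Volume in Deep Transformers: Open Sets of Weights Compute Uniform TC⁰

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized exact-solution volume (NESV) of a task is the probability that a transformer with uniformly random bounded weights is correct on all inputs of length $n$. Zhu and Chiang (2026) showed that, with one layer, it is constant for FIRST, decays polynomially for MAJORITY and INDEX, and vanishes for PARITY. They left deeper models open. We show that this hierarchy collapses at constant depth. We keep their inputs, their $\log n$-scaled softmax and their practice of holding some weights at zero. For each of the four tasks, we construct a model in which an *open set* of weights is correct at *every* length. Two layers already give INDEX constant NESV. With one more positional feature and polynomial padding, we obtain exact characterizations. A language has a positive-volume set of solutions for all lengths if and only if it is in uniform $\mathsf{TC}^0$. It has at least inverse-polynomial NESV if and only if it is in uniform $\mathsf{TC}^0$ with logarithmic advice. Consequently, uniform $\mathsf{TC}^0$ is exactly the class of languages on which a random interpolating transformer can length-generalize in the limit.

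## 1 Introduction

Constructions of transformers that count rely on exact relations among their weights. A threshold must sit at exactly one half, or two terms must cancel. An arbitrarily small error in such a relation is fatal on long enough inputs. This suggests that expressivity overstates what transformers can learn, and several results support that view. Hahn and Rofin (2024) show that solutions of sensitive functions are sharp. Köver et al. (2026) show that the solutions of PARITY have measure zero in layer-normalized encoders.

Zhu and Chiang (2026) measure the fraction of a parameter box that solves a task at length $n$. For one-layer models they find the rates in Table 1, and these rates largely track length generalization in their experiments. They identify depth as an important next step. The question is whether such rates belong to the *tasks*. Does counting, indexing or computing parity require ever more precise weights as inputs grow?

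We show that it does not. For each of these tasks there is a transformer of fixed size and a $\delta>0$ with the following property. Every weight can be multiplied by its own arbitrary factor in $[1-\delta,1+\delta]$, and the network remains correct on all inputs of all lengths.

**Table 1.** NESV at one layer and at larger constant depth.

| Task | One layer (Zhu and Chiang, 2026) | Constant depth (this paper) |
|---|---|---|
| FIRST | $\Theta(1)$ | $\Theta(1)$ |
| MAJORITY | $\Theta(1/(n\log n))$ | $\Theta(1)$ |
| INDEX | $\Theta(n^{-3})$, or $\Theta(n^{-1})$ if normalized | $\Theta(1)$, with two layers |
| PARITY | $0$ | $\Theta(1)$ |
| Any C-RASP language | | $\Theta(1)$, with one more positional feature |
| Any uniform $\mathsf{TC}^0$ language | | $\Theta(1)$, with that feature and padding |

The last row is best possible: no other language has a positive-volume set of solutions for all lengths. It is also the class that padded hard-attention transformers express with exactly chosen weights (Merrill and Sabharwal, 2025). In the padded setting, therefore, requiring positive volume costs no expressive power.

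Our models have residual connections and attention masks. Like the positional model of Zhu and Chiang, they hold a fixed set of weights at zero, and this set depends on the task. Every other weight varies independently.

The main idea is to let the network calibrate itself. To compare two numbers precisely, we produce them *by the same head at different positions*. They then carry the same unknown factor. A later softmax subtracts them exactly, because it depends only on differences of scores. No two weights ever have to agree.

## 2 Setup

### 2.1 Tasks and exact-solution volume

Write $[n]=\{1,\dots,n\}$. For $w\in\{0,1\}^n$ and $k\in[n]$, the labels of FIRST, INDEX, MAJORITY and PARITY are, respectively,

$$w_1,\qquad w_k,\qquad \mathbf 1\Big\{\sum_j w_j>n/2\Big\},\qquad \sum_j w_j \bmod 2 .$$

A language over a finite alphabet $\Sigma$ is also a task. We ignore the empty string. For every task except INDEX, we set $k=1$.

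A *C-RASP formula* (Yang and Chiang, 2024) is evaluated at a position $i$. It is built from symbol tests $Q_\sigma$, Boolean connectives, and comparisons $c_0+\sum_a c_a\#[\psi_a]\ge0$. Here the coefficients are integers, and $\#[\psi]$ counts the positions $j\le i$ that satisfy $\psi$. A string is accepted if the formula holds at position $n$.

*Uniform* $\mathsf{TC}^0$ means DLOGTIME-uniform $\mathsf{TC}^0$. *Advice* is an extra input string that depends only on $n$.

**Definition 1.** Fix $B>0$, a task, and a model with $D$ free parameters. Let $S_n\subseteq[-B,B]^D$ be the set of parameters for which the correct logit is strictly larger than the other one on every input of length $n$. Put $S_\infty=\bigcap_{n\ge1}S_n$, and

$$V(n)=\frac{\operatorname{vol}(S_n)}{(2B)^D},\qquad V_\infty=\frac{\operatorname{vol}(S_\infty)}{(2B)^D}.$$

The quantity $V(n)$ is the NESV of Zhu and Chiang. Clearly $V(n)\ge V_\infty$.

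### 2.2 Transformer models

A model has a *padding exponent* $K\ge1$. Put $L=n^K$. Positions $1,\dots,n$ hold the data, positions $n+1,\dots,L$ hold a blank symbol, and position $L+1$ is the *final position*. The model is *unpadded* if $K=1$.

The input vector at $j\le L$ contains a one-hot code of its symbol and the coordinates $p_1(j)=j$ and $p_2(j)=j^2$. At the final position, $p_1=k$ and all other coordinates are zero. We call this the *quadratic encoding*. Without padding, it is the input format of Zhu and Chiang's positional model.

The *extended encoding* has one more coordinate $\nu(j)$, the largest power of two dividing $j$. It is zero at the final position. In both encodings, the input vectors are extended by zeros to the width of the model.

Each head has a mask. From position $i$, the *visible* positions are those with $j\le i$ (prefix mask), those with $j\ge i$ (suffix mask), or all positions (unmasked). The attention weights on visible positions are

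$$\omega_{ij}\ \propto\ \exp\!\big((\log L)\,(W_Qx_i+b_Q)^\top(W_Kx_j+b_K)\big).$$

We call the inner product the *score*. A layer adds $\sum_j\omega_{ij}(W_Vx_j+b_V)$ to $x_i$ for each head, and then adds $W_2\operatorname{ReLU}(W_1x_i+b_1)+b_2$. After the last layer, a ReLU network with one hidden layer maps $x_{L+1}$ to two logits $y_0,y_1$. There is no layer normalization.

A *model* fixes the sizes, masks, encoding and padding exponent, together with a set of entries that are held at zero. None of these depends on $n$. All remaining entries, always including the biases of the two logits, are independent free parameters. A model is *dense* if no entry is held at zero.

## 3 NESV bounds and length generalization

### 3.1 Main results

**Theorem 1 (Constant NESV).** Fix $B>0$. For each of FIRST, MAJORITY, INDEX and PARITY, there is an unpadded model with the quadratic encoding such that $S_\infty$ contains a nonempty open set. In particular,

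$$V(n)=\Theta(1).$$

With the extended encoding, the same holds for every C-RASP language.

**Theorem 2 (Characterization).** Fix $B>0$ and a language $T$. Let models range over those with the extended encoding and any padding exponent.

**(a)** The following are equivalent:

1. $T$ is in uniform $\mathsf{TC}^0$.
2. For some model, $S_\infty$ contains a nonempty open set.
3. For some model, $V_\infty>0$.

**(b)** The following are equivalent:

1. $T$ is in uniform $\mathsf{TC}^0$ with $O(\log n)$ bits of advice.
2. For some dense model, $V(n)\ge n^{-O(1)}$ for all large $n$.
3. For some model, $V(n)\ge n^{-O(1)}$ for all large $n$.

*Proof sketch.* We store each intermediate quantity only up to an unknown positive factor that is common to all positions. Boolean operations preserve this format, because a ReLU outputs exactly zero on an open set of inputs. Averaging preserves it too, even when different positions average over different sets. Two positions can then be compared by a head whose query has size $L^2$.

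For MAJORITY, one head computes the fraction of ones at the final position. At the other positions, it averages a zero and a one. We compare the results. For PARITY, one comparison converts a count into a marked position. A second tests whether the midpoint between that position and position 1 is an integer.

For uniform $\mathsf{TC}^0$, we evaluate a formula of majority logic, using one block of padding for each assignment to its variables. The difficult step is reading the input at a given address, because a perturbed lookup misses by a constant fraction of that address. Instead, each block sweeps the whole input at an unknown speed. Every lookup returns the address that it actually reached. That address is compared with the desired one, which has passed through the same head.

Conversely, a set of solutions of positive volume fills most of some cube. A majority vote over a polynomial grid in that cube then decides the language in uniform $\mathsf{TC}^0$.

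Complete proofs are in Section 4 and Appendices A–D. ∎

The open sets that we construct have a logit margin bounded below independently of $n$. They are centered at points whose free entries are all nonzero. This gives the statement about multiplicative errors in the introduction.

### 3.2 Length generalization

Consider the *random interpolator*, which draws parameters uniformly from $\bigcap_{n\le N}S_n$. Let $V_{\le N}$ be the normalized volume of this set, and assume that it is positive for every $N$. We say that the learner *length-generalizes in the limit* if the probability that its draw is correct at all lengths tends to $1$ as $N\to\infty$.

**Corollary 3.** The random interpolator length-generalizes in the limit if and only if $V_\infty>0$. Hence it does so on the four tasks, in the models of Theorem 1. It does so on a language $T$, in some model of Theorem 2, if and only if $T$ is in uniform $\mathsf{TC}^0$.

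Moreover, suppose that $V_\infty>0$ and $N_1<N_2<\cdots$. Let $\varepsilon_t$ be the probability that the draw for training length $N_t$ errs at some length up to $N_{t+1}$. Then $\sum_t\varepsilon_t\le\log(1/V_\infty)$.

*Proof.* The success probability is $V_\infty/V_{\le N}$, and $V_{\le N}$ decreases to $V_\infty$. Also,

$$\varepsilon_t=1-V_{\le N_{t+1}}/V_{\le N_t}\le\log\big(V_{\le N_t}/V_{\le N_{t+1}}\big),$$

and these bounds telescope. ∎

The learner need not be told which entries are zero. Suppose that each entry of a sufficiently large architecture is independently zero with probability $1/2$ and uniform otherwise. Our solutions have positive probability under this task-independent prior, so the positive part of the corollary still holds.

## 4 The INDEX task

INDEX shows the mechanism in its simplest form. The one-layer model of Zhu and Chiang puts $k$ in the query and $j$ in the key. Different weights act on the two, and those weights must agree with increasing precision. We put both numbers in the key.

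**Proposition 4.** There is an unpadded model with two layers and one head per layer, together with a nonempty open set of parameters that solves INDEX at all sufficiently large lengths.

*Proof.* All entries not mentioned below are held at zero. The first head has the suffix mask, constant query $1$ and key $-p_1$. Its value is $1$ minus the sum of the symbol coordinates, which is the indicator of the final position. It writes to a fresh coordinate $x$.

After a small perturbation, the score is $-c\,p_1(j)$ for some $c\in[1/2,2]$. From a data position $i$, the attention weight on the final position is

$$\frac{n^{-ck}}{n^{-ck}+\sum_{j=i}^n n^{-cj}}=\frac1{1+n^{c(k-i)}\,(1+O(n^{-1/2}))}.$$

This tends to $0$, $1/2$ or $1$ according as $i<k$, $i=k$ or $i>k$, uniformly in $i$, $k$ and $c$. At the final position itself, the weight is $1$.

The feed-forward network computes $h=2\operatorname{ReLU}(x)-4\operatorname{ReLU}(x-1/2)$. For small perturbations and large $n$, we have $h(k)\ge0.95$, and $h\le0.05$ at all other positions.

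The second head is unmasked, with score $3h(j)$ and value $w_j$. The score gap is at least $2$, so position $k$ receives weight $1-O(1/n)$. The classifier compares the result with $1/2$. ∎

FIRST is the case $k=1$. Appendix A.3 moves the weights into any given box without changing the depth. It also handles the finitely many short lengths, using extra layers.

## 5 Related Work

The closest work is that of Zhu and Chiang (2026), whose definition and tasks we use. Hahn and Rofin (2024) and Köver et al. (2026) study dense, layer-normalized encoders. Köver et al. conjecture that MAJORITY has positive measure in that setting. Our models differ from theirs, so we neither contradict their theorems nor settle their conjecture.

Chiang and Cholak (2022) and Kozachinskiy et al. (2026) construct softmax transformers for PARITY. Yang and Chiang (2024) compile C-RASP into transformers. These constructions use exactly chosen weights. Huang et al. (2025) connect C-RASP with length generalization for a different idealized learner.

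Several of our ingredients come from expressivity theory:

- Masked attention to the latest marked position is used by Yang, Chiang and Angluin (2024).
- Quadratic scores for lookup appear in Barceló et al. (2024).
- Unbounded encodings are used to sharpen softmax by Yang, Strobl, Chiang and Angluin (2024).
- Assigning padding to tuples of variables in majority logic is the method of Merrill and Sabharwal (2025).
- Our upper bounds build on the approximation argument of Chiang (2025).

Measuring a signal against a reference that has passed through the same device is a standard idea in analog circuit design. Our contribution is to carry out entire transformer computations in this way.

The random interpolator is the guess-and-check learner of P.-y. Chiang et al. (2023). Henry et al. (2026) prove quantitative length-generalization bounds for it in fixed-precision transformers without positional encodings, a class that does not contain PARITY or MAJORITY.

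## 6 Discussion and Limitations

**Architecture.** The constructions use structural zeros, an unbounded positional encoding, and both masked and unmasked heads. Part (b) of Theorem 2 covers dense models, but part (a) is not proved for them. We also do not treat layer normalization. The weights need only constant precision, but the precision of the activations must grow with $n$.

**Initialization and optimization.** Our volumes are independent of $n$ but may be extremely small. Corollary 3 concerns an idealized learner and gives no explicit training length. We make no claim that gradient descent finds these solutions. Our results do show that its failure on PARITY cannot be explained, across all architectures, by a solution set that shrinks with length.

## 7 Conclusion

The decay rates of exact-solution volume for MAJORITY, INDEX and PARITY are not intrinsic to those tasks. At constant depth, all three have open sets of solutions that work at every length. With padding, the same is true of every language in uniform $\mathsf{TC}^0$, and of no other.

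## A Computing with Unknown Weights

### A.1 Conventions

We build a model together with a parameter vector $\theta^0$, its *center*. The free entries are the nonzero entries of $\theta^0$. Each step appends sublayers that write only to fresh coordinates, so earlier coordinates are unchanged.

We maintain a bounded neighborhood $U$ of $\theta^0$ and a length $n_0$. Each of the finitely many steps may shrink $U$ and increase $n_0$. Until Appendix A.3, we ignore the box and assume $n\ge n_0$.

All coordinates are $O(L^2)$ on $U$. A quantity is *negligible* if it is $O(L^{-c})$ for every $c$. This and all other estimates are uniform over $U$, inputs and positions.

**Definition 2.** A *sequence* $r$ assigns a real number $r(i)$ to every position of every input, independently of $\theta$. A coordinate $x$ *carries* $r$ if

$$x(i)=\alpha(\theta)\,r(i)+\text{negligible}\qquad(\theta\in U),$$

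where $\alpha$ is continuous, $\alpha(\theta^0)=1$, and $\alpha$ does not depend on the position, input or length. A sequence is *available* if some coordinate carries it. A *flag* is an available sequence with values in $\{0,1\}$.

By shrinking $U$, we can make every $\alpha$ as close to $1$ as needed. Constant multiples of available sequences count as available, since the constant can be absorbed in the weights that read them. When we specify weights, the name of a sequence stands for its coordinate. Sums of available sequences need not be available, because their factors differ.

### A.2 Basic operations

**Lemma 5 (Thresholds).** Let $s=c_0+\sum_a c_ax_a$ be an affine combination of coordinates, and let $f$ be a $\{0,1\}$-valued sequence. Suppose that for some constant $\kappa>0$,

$$(2f-1)\,s\ \ge\ \kappa\Big(1+\sum_a|x_a|\Big)$$

at all positions, throughout $U$. Then $f$ can be made a flag. If the $x_a$ are bounded and the inequality holds wherever a flag $e$ is $1$, then $e\wedge f$ can be made a flag.

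*Proof.* Compute $z=\operatorname{ReLU}(-s)$, and then $\operatorname{ReLU}(1-8z/\kappa)$. Changing each coefficient of $s$ by at most $\kappa/2$ preserves its sign and leaves $|s|\ge\kappa/2$. Near the center, therefore, $z=0$ exactly where $f=1$, and $z\ge\kappa/4$ elsewhere. The output is exactly $f$ times the product of the last bias and the last output weight.

For the second statement, subtract a large constant multiple of $1-e$ from $s$. ∎

It suffices to verify the inequality for the carried sequences, since it then holds for their coordinates with $\kappa/2$. In particular, flags are closed under Boolean operations. There are flags for the data positions, for the final position, and for $p_1=c$ with $c$ constant.

**Lemma 6 (Gain and gating).** For every flag $f$, we can add a coordinate $g_f$ that is exactly zero where $f=0$ and lies in $[L^2/2,2L^2]$ where $f=1$. If $r$ is available and $0\le r\le L$, then $fr$ can be made available.

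*Proof.* Use an unmasked head with query $2f-1$, key $p_2$ and value $p_2$. The coordinate $p_2$ takes each of the values $0,1,4,\dots,L^2$ once. Near the center, the score is $c\,p_2(j)$, where $1/2\le|c|\le2$ and $c$ has the sign of $2f-1$.

Where $f=1$, all but negligible weight falls on position $L$, and the output $x$ is $L^2$ times a factor close to $1$. Where $f=0$, we have

$$0\le x\le2\sum_{j\ge1}j^2L^{-j^2/2}=o(1).$$

Set $g_f=\operatorname{ReLU}(x-1)$. Then $\operatorname{ReLU}(r-g_{1-f})$ carries $fr$. ∎

**Lemma 7 (Selection).** Fix a mask. Suppose that flags $f_1,\dots,f_m$ partition the positions into *types*, and that $b_1,\dots,b_m$ are available integer-valued sequences. For $i$ of type $t$, let $S(i)$ be the set of visible positions that maximize $b_t$. Let $x$ be any bounded coordinate, possibly zero.

There is a head whose weights from $i$, up to negligible error, vanish outside $S(i)$ and are proportional to $\exp(G_i\,x(j))$ on $S(i)$. Here $4L^2\log L\le G_i=O(L^2\log L)$. In particular:

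**(a)** For every available $v$, the sequence $i\mapsto\operatorname{mean}\{v(j):j\in S(i)\}$ can be made available.

**(b)** Suppose that $x$ carries $r$, and that every non-maximal value of $r$ on $S(i)$ is at least $L^{-2}$ below the maximum. Then the weights are within total variation $o(1)$ of the uniform distribution on the maximizers.

*Proof.* Let $|x|\le C$, and put $A=128C+4$. Use the score

$$\sum_t g_{f_t}(i)\,\big(A\,b_t(j)+16\,x(j)\big),$$

with one query and key coordinate for each $t$. Only the term for the type of $i$ is nonzero. Near the center, it equals

$$g_{f_t}(i)\big(A'b_t(j)+c\,x(j)\big)+\text{negligible},\qquad A'\ge A/2,\quad c\in[8,32].$$

Since $A/2-64C=2$, each position outside $S(i)$ scores at least $L^2/2$ less than each position inside it. On $S(i)$, the term $A'b_t(j)$ is constant and cancels from the softmax. This proves the main claim, with $G_i=c\,g_{f_t}(i)\log L$.

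For (a), take $x=0$ and value $v$. The new factor is the factor of $v$ times the value weight. It is the same for all types.

For (b), the factor of $r$ is at least $1/2$. Each non-maximizer thus has relative weight $O(L^{-2})$, and there are at most $L$ of them. The maximizers have equal weights up to negligible error. ∎

Part (a) gives the following operations.

- **Broadcast.** Unmasked selection with $b=f$ copies an available value from a uniquely flagged position to all positions. Taking $v=f$ tests whether $f$ holds anywhere. Taking $b=p_2$ reads position $L$, so the constant sequence $L$ is available.
- **Latest occurrence.** Let $f'$ hold at position $1$ and at the non-final positions where $f$ holds. Prefix selection with $b=f'p_1$ and $v=p_1$ gives $\operatorname{last}_f(i)=\max\{j\le i:f'(j)=1\}$.
- **Shift.** With the extended encoding, $\nu=1$ and $\nu\ge2$ are flags for the odd and even positions in $[L]$. Under the prefix mask, let even positions use $b=\mathrm{odd}\cdot p_1$, and odd positions use $b=\mathrm{even}\cdot p_1$. Each $i\in[2,L]$ then reads position $i-1$. Thus a flag can be shifted right by any constant distance.

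**Lemma 8 (Adjacent comparison).** Use the extended encoding, fix a parity, and let $x$ be a bounded coordinate. We can add a coordinate that, at each $i\in[2,L]$ of that parity, equals

$$\alpha(\theta)\,\operatorname{sig}\!\big(G_i(x(i)-x(i-1))\big)+\text{negligible}.$$

Here $\operatorname{sig}(s)=1/(1+e^{-s})$, and $G_i$ is as in Lemma 7.

Suppose also that $x$ carries $r$. On any flagged set of such positions where $|r(i)-r(i-1)|$ is zero or at least $L^{-2}$, we obtain flags for the sign of $r(i)-r(i-1)$.

*Proof.* Let $e$ be the flag of the chosen parity. Apply Lemma 7 with the prefix mask, $b=\operatorname{last}_{1-e}$ and value $e$. Then $S(i)=\{i-1,i\}$, which gives the formula. In the second case, the output is within $o(1)$ of $0$, $\alpha/2$ or $\alpha$, and Lemma 5 applies. ∎

### A.3 Short lengths and the parameter box

**Lemma 9.** Suppose that one of our constructions produces a flag $F$ whose value at the final position is the label whenever $n\ge n_0$. Then, for every $B>0$, there is a model with the same encoding and padding for which $S_\infty$ contains a nonempty open set.

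*Proof.* **Short lengths.** Assume $n_0\ge2$. For each $c\le n_0$ and each symbol $\sigma$, Lemma 5 gives a flag for "$p_1=c$ and the symbol is $\sigma$". It also gives flags for "$p_1=c$ at the final position". These flags have no error term at any length.

Let $f$ flag the data position $n_0$, if there is one. Use an unmasked head with score $10f(j)$ and value $f$. If $n<n_0$, it outputs zero. Otherwise, it gives that position weight at least $L^5/(L^5+L)\ge16/17$. So $\mathbf 1\{n\ge n_0\}$ is a flag at every length.

When $n<n_0$, the uniform average of each symbol flag is zero or at least $1/(n_0^K+1)$. Thresholds therefore recover the whole input at the final position, and the label is a Boolean function of the resulting flags.

The coordinate for $F$ is bounded on the finitely many short inputs. By Lemma 5, we can select $F$ when $n\ge n_0$ and the short-input answer otherwise. Call the resulting flag $F'$, and set $y_0=1$ and $y_1=\tfrac12+\operatorname{ReLU}(F')$. The margin is at least $1/4$ on a neighborhood of the center.

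**The box.** Visit the added coordinates and hidden units in order of creation. Multiply the weights that produce each one by a small positive constant, and divide the weights that read it by the same constant. Finally, scale both logits by a small common constant. By homogeneity of ReLU, no decision changes. This linear change of parameters brings all value, feed-forward and classifier weights into $(-B/2,B/2)$.

Each score is a sum of products of a query coordinate and a key coordinate. In all our heads, one factor of each product has a single free entry. Replace such a product by $m^2$ copies, dividing all their entries by $m$. A small perturbation of the copies computes the same score as a small perturbation of the original product, because the single entries can be absorbed into the other factor. For large $m$, all entries lie in $(-B/2,B/2)$. ∎

## B Proof of Theorem 1

INDEX and FIRST follow from Proposition 4, a threshold, and Lemma 9. For the remaining tasks, it suffices to compute the label as a flag. Here $L=n$.

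### B.1 MAJORITY

Let $c=\sum_jw_j$. Form the flag $v$ that equals $w_j$ at data position $j$ and $1-w_1$ at the final position.

Apply Lemma 7(a), unmasked, with two types. Data positions average $v$ over position $1$ and the final position. The final position averages $v$ over the data. We obtain an available sequence

$$r(i)=\tfrac12\quad(i\le n),\qquad r(n+1)=c/n .$$

These values are equal or differ by at least $1/(2n)\ge n^{-2}$.

Now apply Lemma 7(b), unmasked, with $b=0$ and the flag of the final position as value. Up to its factor and an $o(1)$ error, the output is $1$ if $c>n/2$, and $0$ otherwise. In the case of a tie, this is because the final position has weight $1/(n+1)+o(1)$. Lemma 5 gives the label.

### B.2 PARITY

Put $m=1+\sum_{j=2}^nw_j\in[n]$.

1. Average the flag of position $1$ under the prefix mask. Data positions use their whole prefix. The final position uses position $1$ together with all positions holding a one. We obtain $r(i)=1/i$ for $i\le n$, and $r(n+1)=1/m$.

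2. Apply Lemma 7(b) to $r$, with the suffix mask, $b=0$, and the flag of the final position as value. Distinct values of $r$ differ by at least $n^{-2}$. At a data position $i$, the output is close to $0$, $1/2$ or $1$ according as $i<m$, $i=m$ or $i>m$. Thus $\mathbf 1\{i=m\}$ is a flag.

3. Average $p_1$ under the prefix mask. Data positions use $b=p_1$, and so select themselves. The final position selects $\{1,m\}$. We obtain $r'(i)=i$ for $i\le n$, and $r'(n+1)=(1+m)/2$.

4. Average the flag of the final position under the suffix mask, with the integer-valued sequence $b=-2r'$. The average is $0$, $1/2$ or $1$. It is $1/2$ exactly at a data position $i$ with $i=(1+m)/2$.

Such a position exists if and only if $m$ is odd, and its existence is a flag. Since $\sum_jw_j=w_1+m-1$, the label is a Boolean function of this flag and $w_1$.

### B.3 C-RASP

We construct a flag for each subformula, by induction. Symbol tests and connectives are immediate. For a comparison, put $z_j=\sum_ac_a\psi_a(j)$. We must test whether $c_0+\sum_{j\le i}z_j\ge0$. At $i=1$, this is a Boolean function of known flags.

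For $i\ge2$, define

$$z'_1=0,\qquad z'_2=c_0+z_1+z_2,\qquad z'_j=z_j\quad(2<j\le n),\qquad z'_{n+1}=0.$$

There is a constant integer $C>\max|z'_j|$, and each possible value of $z'$ defines a flag. Use these values as types, and let position $j$ read $p_1$ at position $C+z'_j$. This position exists when $n\ge2C$. So $C+z'$ is available.

Fix a parity. In one head with the prefix mask, positions of that parity average $C+z'$ over their whole prefix. The other positions read it at position $1$. At each $i\in[2,n]$ of the chosen parity, the resulting bounded sequence $r$ satisfies

$$r(i)-r(i-1)=\frac1i\Big(c_0+\sum_{j\le i}z_j\Big).$$

This is zero or has magnitude at least $1/n$, so Lemma 8 gives its sign. Repeat for the other parity and combine the flags. Finally, broadcast the truth value at position $n$. ∎

## C Lower Bounds in Theorem 2

We use the following theorem of Barrington, Immerman and Straubing (1990, Section 10). Uniform $\mathsf{TC}^0$ is the class of languages defined by sentences built from:

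- the atoms $Q_\sigma(\xi)$ and $\xi\le\xi'$, where variables range over $[n]$;
- Boolean connectives and $\exists$;
- the quantifier $\mathsf M(\xi,\xi')$, which asserts that more than half of the $n^2$ pairs satisfy its argument.

The BIT predicate is definable in this logic.

Fix such a sentence. Rename its variables so that each occurrence of a subformula lies in the scope of exactly $\xi_1,\dots,\xi_a$ for some $a\le d$. We call $a$ the *level* of that occurrence. Take $d\ge1$ and $K=2^{d+1}+1\ge5$.

### C.1 Layout of the padding

Let $\mu$ be the largest power of two that is at most $n$. Put

$$s_a=\mu^{2^{d-a+1}}\qquad(0\le a\le d).$$

Then $s_{a-1}=s_a^2$ and $2s_0\le L$. For large $n$, we also have $11dn+1\le s_d\le n^2$.

The *workspace* is the set of positions in $(s_0,2s_0]$. Each of them is uniquely of the form

$$t=s_0+\sum_{a=1}^d(\xi_a-1)s_a+u,\qquad \xi_a\in[s_a],\quad u\in[s_d].$$

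A *level-$a$ block* consists of the positions with given $\xi_1,\dots,\xi_a$. A *cell* is a level-$d$ block. Level-$a$ blocks end at multiples of $s_a$, and $t$ has the same parity as $u$.

We first make this layout available. Unmasked selection with $b=v=\mathrm{data}\cdot\nu$ gives $\mu$.

Suppose that a power of two $s\le L$ is available as a constant sequence. At every position, either $\nu\ge s$ or $\nu\le s/2$. Lemma 5, applied to $\nu-3s/4$, gives a flag $D_s$ for the multiples of $s$ in $[L]$. The sequence $D_s\,p_1$ takes values in $\{0,s,2s,\dots\}$, so thresholds at $s/2$ and $3s/2$ flag position $s$. Reading $p_2$ there makes $s^2$ available.

Iterating gives every $s_a$ and $D_{s_a}$. The same two thresholds, applied to $\operatorname{last}_{D_{s_0}}$, flag the interval $[s_0,2s_0)$. A shift then flags the workspace.

We now have flags for the ends of the blocks of each level. By shifting, we also have flags for their starts, and for any constant offset from their starts.

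Let $\beta_a$ be the latest-occurrence sequence for the starts of level-$a$ blocks. From a workspace position $t$, prefix selection with $b=\beta_a$ selects the part of its level-$a$ block up to $t$.

### C.2 Putting all addresses on one scale

For $a\in[d]$, let $P_a$ flag the $a$-th position of every level-$a$ block. Let $R_a$ flag the $a$-th position of every level-$(a-1)$ block. Then $R_a$ implies $P_a$. The flags $P_a$ are disjoint, since $P_a$ forces $u=a$. Let $v$ flag position $1$ and all positions where some $R_a$ holds.

Consider a workspace position $t$ with $u\ge d$. Prefix selection with $b=P_a\cdot\operatorname{last}_{R_a}$ selects one position from each of the first $\xi_a$ level-$a$ blocks within its level-$(a-1)$ block. Exactly one of these positions has $v=1$. The mean of $v$ is therefore $1/\xi_a$.

At a position $j\le s_0$, the mean of $v$ over the whole prefix is $1/j$.

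Assign to each workspace position a type $a(t)\in[d]$ that depends only on its parity. Let all other positions use $b=0$. A single application of Lemma 7(a) gives an available sequence $\rho$, with values in $[0,1]$, such that

$$\rho(j)=1/j\quad(j\le s_0),\qquad \rho(t)=1/\xi_{a(t)}\quad(t\text{ in the workspace},\ u\ge d).\tag{1}$$

### C.3 Atoms

We evaluate each atom at the end of every cell.

**Order.** For $\xi_a\le\xi_{a'}$, give type $a$ to the even positions and type $a'$ to the odd positions in (1). The end $t$ of a cell is even, and

$$\rho(t)-\rho(t-1)=1/\xi_a-1/\xi_{a'}.$$

This is zero or has magnitude at least $L^{-2}$. Lemma 8 gives the required flag.

**Symbols.** For $Q_\sigma(\xi_a)$, use (1) with type $a$ throughout the workspace. We regard the atom as false when $\xi_a>n$.

Call a workspace position a *probe* if it is even and has $u>d$. Let $\pi$ be the flag of the probes. Averaging $L$ times the cell-start flag over the current cell gives $L/u$. By gating, $\pi L$ and $\pi L/u$ are available.

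Use one head with the prefix mask and the score

$$g_{1-\pi}(t)\,p_1(j)+(\pi L)(t)\,p_1(j)-5d\,(\pi L/u)(t)\,p_2(j).\tag{2}$$

This head writes two coordinates: $X$, with value $\rho$, and $Y$, with the flag of the symbol $\sigma$ as value.

A position $t\le L$ that is not a probe attends to itself, up to negligible error. At a probe, the perturbed score is

$$-\frac{AL}{u}(j-\lambda u)^2,$$

up to a negligible error and a term independent of $j$. Here $A\ge1$ and $\lambda\in[1/(11d),1/(9d)]$ depend only on $\theta$. Note that $AL/u\ge n$.

Put $J=\max(1,\lfloor\lambda u\rfloor)$, so that $J+1\le s_0$. At every position other than $J$ and $J+1$, the quantity $(j-\lambda u)^2$ exceeds its minimum by at least $1$. So all but negligible weight falls on $J$ and $J+1$.

At a probe $t$, let $\omega_j$ be the attention weights, and let $m$ be the total weight on positions holding $\sigma$. The position $t-1$ is not a probe, and it lies in the same cell with offset at least $d$. By (1),

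$$X(t)-X(t-1)=\alpha(\theta)\sum_{j\in\{J,J+1\}}\omega_j\Big(\frac1j-\frac1{\xi_a}\Big)+\text{negligible}.\tag{3}$$

Apply Lemma 8 to $X$ at the even positions, and call the result $Z$. Write $z=\operatorname{sig}(G_t(X(t)-X(t-1)))$. Use a feed-forward network to compute

$$H=Y-2\,|Z-\tfrac12|-2(1-\pi).$$

All its inputs are bounded. After shrinking $U$, we have $H\le-1/2$ away from the probes. At each probe, $H$ is within $0.05$ of $m-2|z-\frac12|$. There are two cases for a given cell.

*The atom is true.* Then $\xi_a\le n$. Choose an even $u$ within distance $1$ of $\xi_a/\lambda$. We have $d<9d-1\le u\le11dn+1\le s_d$, so the cell has a probe with this offset. Since $|\lambda u-\xi_a|\le1/9$, all but negligible weight from this probe falls on position $\xi_a$. Hence $m=1-o(1)$, and (3) is negligible. As $G_t$ is polynomially bounded, $z=\frac12+o(1)$. Therefore $H\ge0.9$ at this probe.

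*The atom is false.* Consider any probe. If $m\le1/2$, then $H\le0.6$. Otherwise, more than half the weight falls on positions $j\le n$ with $j\ne\xi_a$. Each of these satisfies $|1/j-1/\xi_a|\ge1/(n(n+1))$. The two terms in (3) cannot have opposite signs, because no integer lies strictly between $J$ and $J+1$. So (3) has magnitude at least $L^{-2}$ for large $n$. Then $z$ is within $o(1)$ of $0$ or $1$, and again $H\le0.6$.

Finally, apply Lemma 7 with the prefix mask, $b=\beta_d$, $x=H$ and value $H$. A softmax-weighted mean of at most $L$ numbers, at inverse temperature $G$, is within $(\log L)/G$ of their maximum. At the end of the cell, the output is thus the maximum of $H$ on the cell, up to $o(1)$ and a factor close to $1$. A threshold at $3/4$ gives the flag of the atom.

### C.4 Quantifiers

At the end of a cell, $\xi_a\le n$ is equivalent to $\bigvee_{\sigma\in\Sigma}Q_\sigma(\xi_a)$. So there is a flag $E_a$ for the ends of those level-$a$ blocks with $\xi_1,\dots,\xi_a\le n$.

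For each subformula $\psi$ of level $a$, we construct a flag $F_\psi$ that gives its truth value wherever $E_a=1$. Atoms were handled above, since the end of a block is also the end of a cell. Connectives follow from Lemma 5.

For $\exists\xi_{a+1}\psi$, apply Lemma 7(b) with the prefix mask and $b=\beta_a$. Use the flag $E_{a+1}\wedge F_\psi$ both as $x$ and as the value. At the end of a block, the result is close to the maximum of this flag on the block. A threshold gives the truth value.

For $\mathsf M(\xi_{a+1},\xi_{a+2})\psi$, let $v'$ flag the starts of level-$a$ blocks and the positions where $E_{a+2}\wedge F_\psi$ holds. Let $I$ flag the first two positions of each level-$a$ block. Neither of these two is the end of a cell, so $v'$ takes the values $1$ and $0$ on them.

Average $v'$ in one head with the prefix mask. Even positions use $b=E_{a+2}\beta_a$, and odd positions use $b=I\beta_a$. Suppose that $E_a(t)=1$ and that $c$ pairs satisfy $\psi$. The resulting sequence equals $c/n^2$ at $t$ and $1/2$ at $t-1$. These values are equal or differ by at least $1/(2n^2)\ge L^{-2}$. Lemma 8 gives the truth value.

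Broadcast the value of the sentence from the unique position with $E_0=1$, and apply Lemma 9. This proves $1\Rightarrow2$ in part (a). The implication $2\Rightarrow3$ is immediate.

### C.5 Logarithmic advice

Suppose that $T$ is in uniform $\mathsf{TC}^0$ with $O(\log n)$ advice. Pack the advice into the binary expansions of a constant number of integers $\eta_1,\dots,\eta_c\in[n]$. Since BIT is definable, $T$ is defined, for large $n$, by a formula with these parameters. By binding each parameter to a new existential variable, we may assume that parameters occur only in atoms $\xi_a=\eta_i$.

Run the construction at the center only, that is, with $U=\{\theta^0\}$. Every factor $\alpha$ is then $1$. For the new atom, take $\rho$ from (1) with type $a$ throughout, and form

$$\mathrm{even}\cdot\rho+\frac1{\eta_i}\cdot\mathrm{odd},$$

using $1/\eta_i$ as a feed-forward weight. Lemma 8 decides the atom. Only these $c$ weights depend on $n$, they lie in $(0,1]$, and all estimates are uniform in them.

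After the rescaling in Lemma 9, we have one architecture with the following property. For every large $n$, some $\theta_n$ with entries in $(-B/2,B/2)$ solves length $n$ with a margin bounded below by a positive constant.

Now make every entry of this architecture free. By Lemma 10 below, a cube of side $n^{-O(1)}$ around $\theta_n$ lies in $S_n$. This proves $1\Rightarrow2$ in part (b). The implication $2\Rightarrow3$ is immediate.

## D Upper Bounds in Theorem 2

Write $\Delta(\theta,w)=y_1-y_0$.

**Lemma 10.** Fix a model and $B$. There is a polynomial $\Lambda$ such that, for $|w|=n$, the function $\Delta(\cdot,w)$ is $\Lambda(n)$-Lipschitz on the box in the maximum norm. For every polynomial $q$, given $w$ and a dyadic $\theta$ in the box with polynomially many bits, $\Delta(\theta,w)$ can be approximated within $2^{-q(n)}$ in uniform $\mathsf{TC}^0$.

*Proof.* On the box, all coordinates are $O(L^2)$, and all scaled scores are $O(L^4\log L)$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. On this region, each sublayer is therefore Lipschitz in its input and its parameters, with a constant polynomial in $n$. There are constantly many sublayers, which proves the first claim.

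It also follows that evaluating each sublayer to polynomially many bits suffices. We argue as in Chiang (2025), treating the parameters as inputs. After subtracting the largest score, every softmax denominator is at least $1$. Both $\log L$ and exponentials of polynomially bounded numbers can be approximated by power series with polynomially many terms. The remaining operations are comparison, iterated addition, iterated multiplication and division. All are in uniform $\mathsf{TC}^0$ (Hesse et al., 2002). ∎

Fix all parameters except the bias of $y_1$. For any set of inputs, the values of this bias that classify all of them correctly form an interval. At distance at least $\gamma$ from the endpoints of that interval, every one of these inputs has margin at least $\gamma$.

**Part (a), $3\Rightarrow1$.** Suppose that $V_\infty>0$. By the preceding observation and Fubini's theorem, almost every point of $S_\infty$ has a positive margin that is uniform over all inputs of all lengths. Hence, for some rational $\gamma>0$, the set $S^\gamma$ of points with margin at least $\gamma$ has positive volume.

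By the Lebesgue density theorem, $S^\gamma$ fills more than two thirds of some dyadic cube $C$ inside the box. Both $C$ and $\gamma$ are independent of $n$.

On an input of length $n$, divide $C$ into equal dyadic subcubes of diameter at most $\gamma/(3\Lambda(n))$. Polynomially many subcubes suffice, because $D$ is fixed. More than two thirds of them meet $S^\gamma$. The center of each such subcube classifies the input correctly with margin at least $2\gamma/3$.

Approximate $\Delta$ within $\gamma/3$ at all centers in parallel, and take the majority of the signs. By Lemma 10, this decides $T$ in uniform $\mathsf{TC}^0$.

**Part (b), $3\Rightarrow1$.** Suppose that $V(n)\ge n^{-c}$ for all large $n$. By Fubini's theorem, some choice of the other parameters leaves an interval of correct biases of length at least $2Bn^{-c}$ inside $[-B,B]$. Its midpoint has margin at least $Bn^{-c}$ on every input of length $n$.

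By Lemma 10, rounding this parameter vector within the box to $O(\log n)$ bits per entry preserves half of that margin. Use the rounded vector as advice, and evaluate the model with Lemma 10. The finitely many remaining lengths are handled by a table. Thus $T$ is in uniform $\mathsf{TC}^0$ with $O(\log n)$ bits of advice. ∎
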